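\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=3cm]{geometry}
\setenumerate[1]{label=(\arabic*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\PEff}{PEff}
\DeclareMathOperator{\Rec}{Rec}
\DeclareMathOperator{\Lost}{Lost}
\DeclareMathOperator{\inter}{int}

\title{Smoothness barriers for exact vectorial penalisation of properly efficient
solutions in nonconvex vector optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how smooth the penalisation term can be if vectorial penalisation is to recover
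the Henig-properly efficient solutions of a constrained problem. We consider finitely
many $C^1$ objectives, ordered componentwise, on a compact subset of $\R^n$ given by one
regular $C^1$ inequality. One locally Lipschitz penalisation function recovers all
properly efficient boundary points, and we show that each such point is recovered by
some differentiable one. In contrast, for every $n\ge3$ we construct a nonconvex
$C^\infty$ problem with two objectives on the unit ball whose properly efficient
solutions form a subset of the sphere of positive surface measure, while all $C^1$
penalisation functions together recover only a null set. Every countable family of
differentiable ones also recovers only a null set. For $C^\infty$ data with $m\ge2$
objectives, the values of the boundary solutions that no $C^1$ penalisation function
recovers have Hausdorff dimension at most $m-2$, and polynomial problems attain this
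bound.
\end{abstract}

\section{Introduction}

Penalisation replaces a constrained optimisation problem by unconstrained ones. In the
classical exact methods, a nonnegative term such as the distance to the feasible set is
added to the objective; see \cite[Proposition~2.4.3]{Clarke} and, for vector problems,
\cite{Ye}. Such a term is minimal at every feasible point, so in general it cannot be
both exact and differentiable (see \cite{Bertsekas} and \cite[Remark~3]{Dolgopolik}).
Smooth exact methods avoid this obstacle by using multiplier functions \cite{Fletcher} or
an auxiliary variable \cite{HN}. In \emph{vectorial penalisation}, developed in
\cite{GT,GKST23}, the penalisation function $\nu$ becomes an additional objective. For
efficient solutions, smoothness then causes no difficulty, since one may take any
nonnegative $C^\infty$ function whose zero set is the feasible set $S$.

Günther, Köbis, Schmölling and Tammer \cite{GKST} have extended this approach to
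Henig-proper efficiency. By their Theorem~4.20, the properly efficient set of the
constrained problem contains the feasible solutions of the unconstrained problem and the
boundary solutions of the penalised problem. They give sufficient conditions for equality
and two examples in which it fails. In both examples $\nu$ is fixed in advance, and a
different choice restores equality. Their assumption $(\mathcal A1)$ allows $\nu$ to be
smaller in the interior of $S$ than on the boundary, so the classical argument against
differentiability does not apply. For a smooth convex problem with one regular
constraint, the constraint function itself is exact. It is therefore natural to ask
whether, for smooth data, a well-chosen smooth $\nu$ always captures the boundary
solutions.

We show that the answer is negative, even if $\nu$ may depend on the objective and
infinitely many penalised problems are allowed. Our setting consists of $m$ objectives of
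class $C^1$, the natural ordering cone, and a compact set $S\subseteq\R^n$ defined by one
regular $C^1$ inequality. Here Clarke's argument gives one locally Lipschitz function
that recovers all properly efficient boundary points. We prove that each single point can
be recovered by a differentiable function (Theorem~\ref{th:single}). Our main result,
Theorem~\ref{th:main}, gives a $C^\infty$ problem with two objectives on the unit ball of
$\R^n$, $n\ge2$, for which countably many differentiable functions do not suffice, and
neither do all $C^1$ functions together. For $n\ge3$, almost every solution is lost in
both cases. Exactness can fail in both ways after an arbitrarily small smooth
perturbation of a linear objective on a convex set (Corollary~\ref{cor:linear}).

For one objective, a $C^1$ function always recovers the boundary solutions. For $m\ge2$
and $C^\infty$ data, we show that the objective values which no $C^1$ function recovers
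have Hausdorff dimension at most $m-2$, and that polynomials of degree at most four
attain this bound (Corollary~\ref{cor:upper} and Theorem~\ref{th:poly}). To our
knowledge, these are the first lower bounds on the regularity of an exact vectorial
penalisation that hold for smooth feasible sets and all choices of $\nu$ under
$(\mathcal A1)$.

Several tools are borrowed. Our inequality for proper efficiency is a form of the
characterisations in \cite{Geoffrion,Henig,BZ}. The positive results use a variable
multiplier, as in \cite{Fletcher}, and the idea that a differentiable extension can have
a prescribed derivative of the first Baire class \cite{ALP}. Colouring pairs of points of
a Cantor set by the level at which they split, in order to bound a covering number, is a
device from \cite{GKKS}.

Section~\ref{s:prelim} fixes the notation and the standing assumption.
Section~\ref{s:proper} recalls proper efficiency and defines exactness.
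Section~\ref{s:smooth} presents first the positive results and then the lower bounds. We
close with some open questions in Section~\ref{s:concl}.

\section{Preliminaries}\label{s:prelim}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the sum norm, $e_i$ for the
unit vectors and $\R^k_\ge$ for the nonnegative orthant. The positive and negative parts
$v^+,v^-\ge0$ are taken componentwise. Differentiable means Fréchet differentiable at
every point, and $\dim_H$ denotes Hausdorff dimension. Our standing assumption is
\begin{equation}\tag{$A$}\label{A}
\begin{cases}
f\in C^1(\R^n,\R^m),\quad \rho\in C^1(\R^n,\R),\\
S:=\{y\mid\rho(y)\le0\}\text{ is nonempty and compact},\\
\nabla\rho\ne0\text{ on }B:=\{y\mid\rho(y)=0\}.
\end{cases}
\end{equation}
Thus $B$ is the boundary of $S$. Its tangent space at $p$ is
$T_p:=\nabla\rho(p)^\perp$.

The following observation describes functions that vanish on $B$.

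\begin{lemma}\label{l:quot}
Assume \eqref{A}, let $h:\R^n\to\R$ be differentiable with $h=0$ on $B$, and let
$p\in B$. Then $\nabla h(p)=\mu\nabla\rho(p)$ for some $\mu\in\R$. If $h$ is $C^1$, then
$h(y)/\rho(y)\to\mu$ as $y\to p$, $y\notin B$.
\end{lemma}

\begin{proof}
The derivative of $h$ at $p$ vanishes on $T_p$, which gives $\mu$. If $h$ is $C^1$, then
in local $C^1$ coordinates $(\rho,r)$ we have
$h(\rho,r)/\rho=\int_0^1\partial_1h(\theta\rho,r)\,d\theta$, which gives the limit.
\end{proof}

We also need Federer's version of Sard's theorem.

\begin{lemma}[{\cite[Theorem~3.4.3]{Federer}}]\label{l:sard}
Let $F$ be a $C^k$ map, $k\ge1$, from an open subset of $\R^d$ to $\R^m$, and let
$0\le r<d$ be an integer. Then the image of $\{y\mid\operatorname{rank}DF(y)\le r\}$ has
$(r+(d-r)/k)$-dimensional Hausdorff measure zero.
\end{lemma}

\section{Proper efficiency and exact penalisation}\label{s:proper}

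\subsection{Proper efficiency}

We use the same solution concept as \cite{GKST}.

\begin{definition}[\cite{Henig}]
A \textbf{dilating cone} is a convex cone $H\ne\R^k$ with $0\in H$ and
$\R^k_\ge\setminus\{0\}\subseteq\inter H$. Let $F:\R^n\to\R^k$ and $U\subseteq\R^n$. A
point $x\in U$ is \textbf{Henig-properly efficient}, written $x\in\PEff(F,U)$, if
$(F[U]-F(x))\cap(-H)\subseteq\{0\}$ for some dilating cone $H$.
\end{definition}

We say that $y$ \emph{dominates} $x$ if $F(x)-F(y)\in\R^k_\ge\setminus\{0\}$. No point of
$\PEff(F,U)$ is dominated by a point of $U$. For $M\ge1$ and $v\in\R^k$, in any dimension
$k$, put
\[
\varphi_M(v):=M\|v^+\|_1-\|v^-\|_1=\max_{\lambda\in[1,M]^k}\langle\lambda,v\rangle .
\]
This function is sublinear, $M$-Lipschitz with respect to $\|\cdot\|_1$, and
nondecreasing in $M$. It allows us to replace dilating cones by an inequality.

\begin{lemma}\label{l:crit}
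A point $x\in U$ belongs to $\PEff(F,U)$ if and only if there is an integer $M\ge1$ such
that $\varphi_M(F(y)-F(x))\ge0$ for all $y\in U$.
\end{lemma}

\begin{proof}
The set $H_M:=\{v\mid\varphi_M(-v)<0\}\cup\{0\}$ is a dilating cone, and the inequality
says that $(F[U]-F(x))\cap(-H_M)\subseteq\{0\}$. It remains to show that every dilating
cone $H$ contains some $H_M$. Otherwise there are $v_M\in H_M\setminus H$ with
$\|v_M\|_1=1$. Since $\|v_M^-\|_1<1/M$, they accumulate at a point of
$\R^k_\ge\setminus\{0\}\subseteq\inter H$, which is impossible.
\end{proof}

The corresponding multiplier rule is standard.

\begin{lemma}\label{l:kkt}
Assume \eqref{A}. Let $p\in B$ satisfy $\varphi_M(f(y)-f(p))\ge0$ for all $y\in S$. Then
there are $\lambda\in[1,M]^m$ and $\mu\ge0$ with
\begin{equation}\label{kkt}
Df(p)^{\mathsf T}\lambda+\mu\nabla\rho(p)=0 .
\end{equation}
\end{lemma}

\begin{proof}
Otherwise we can strictly separate $0$ from the closed convex set
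$Df(p)^{\mathsf T}[1,M]^m+\R_\ge\nabla\rho(p)$. This gives $d$ with
$\varphi_M(Df(p)d)<0$ and $\langle\nabla\rho(p),d\rangle\le0$. After a small change of
$d$, both inequalities are strict. For small $t>0$, the point $y=p+td\in S$ then violates
the hypothesis.
\end{proof}

\subsection{Exact families of penalisation functions}

Up to an additive constant, the following conditions on $\nu$ are assumption
$(\mathcal A1)$ of \cite{GKST} on $\R^n$. Assumption $(\mathcal A3)$ of that paper is the
special case $\nu=0$ on $S$.

\begin{definition}
Assume \eqref{A}. A \textbf{penalisation function} is a function $\nu:\R^n\to\R$ with
$\nu\le0$ on $S$, $\nu=0$ on $B$ and $\nu>0$ outside $S$. It \textbf{recovers} the points
of
\[
\Rec(\nu):=B\cap\PEff\big((f,\nu),\R^n\big).
\]
A family $\mathcal N$ of penalisation functions is \textbf{exact} if
\begin{equation}\label{exact}
\PEff(f,S)=\big(S\cap\PEff(f,\R^n)\big)\cup\bigcup_{\nu\in\mathcal N}\Rec(\nu).
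\end{equation}
A single function $\nu$ is exact if $\{\nu\}$ is exact. We denote by $\Lost(f,S)$ the set
of points of $B\cap\PEff(f,S)$ that no $C^1$ penalisation function recovers.
\end{definition}

By Lemma~\ref{l:crit}, $\nu$ recovers $x\in B$ if and only if, for some integer $M\ge1$,
\begin{equation}\label{rec}
\varphi_M(f(y)-f(x))+\max\{M\nu(y),\nu(y)\}\ge0\qquad\text{for all }y\in\R^n.
\end{equation}
We then say that $x$ is recovered \emph{with constant $M$}. This property depends on $x$
only through $f(x)$.

The inclusion $\supseteq$ in \eqref{exact} always holds. It is
\cite[Theorem~4.20\,(2)]{GKST}, and it can also be read off from \eqref{rec}. Equality is
possible only under the boundary condition
\begin{equation}\label{BC}
\PEff(f,S)\setminus\PEff(f,\R^n)\subseteq B,
\end{equation}
which holds if the components of $f$ are convex \cite[Theorem~3.12]{GKST}. All our
counterexamples satisfy \eqref{BC}.

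For later comparison, we record what the classical arguments give.

\begin{proposition}\label{p:classic}
Assume \eqref{A}.
\begin{enumerate}
\item One locally Lipschitz penalisation function recovers all of $B\cap\PEff(f,S)$. It
is exact if \eqref{BC} holds.
\item If $\rho$ and all components of $f$ are convex, then $\rho$ is exact.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take $\nu(y):=\min_{z\in S}|y-z|+\min_{z\in S}\|f(y)-f(z)\|_1$. If
$\varphi_M(f(\cdot)-f(x))\ge0$ on $S$, then the Lipschitz property of $\varphi_M$ gives
\eqref{rec}.

(2) Condition \eqref{BC} holds. For $x\in B\cap\PEff(f,S)$, Lemma~\ref{l:kkt} and
convexity show that $x$ minimises some $\langle\lambda,f\rangle+\mu\rho$ on $\R^n$. A
minimiser of a sum with positive weights is properly efficient. Hence $x\in\PEff(f,\R^n)$
if $\mu=0$, and $x\in\Rec(\rho)$ if $\mu>0$.
\end{proof}

\section{Vectorial penalisation with smooth terms}\label{s:smooth}

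We first show what differentiable and $C^1$ penalisation functions can achieve. We then
isolate an obstruction and use it to show that these results are sharp.

\subsection{Recovering a single solution}

The next lemma allows us to ignore the sign conditions when constructing $\nu$.

\begin{lemma}\label{l:sign}
Assume \eqref{A}. Let $x\in B$, and suppose that $g:=\varphi_M(f(\cdot)-f(x))$ is
nonnegative on $S$. Let $h:\R^n\to\R$ be differentiable, with $h=0$ on $B$ and $h\ge-g$
on $\R^n$. Then $x$ is recovered by a differentiable penalisation function, which is
$C^1$ if $h$ is.
\end{lemma}

\begin{proof}
Define
\[
\nu:=\begin{cases}
\sqrt{(h^+)^2+\rho^4}&\text{where }\rho\ge0,\\
\rho^2-\sqrt{(h^-)^2+\rho^4}&\text{where }\rho<0.
\end{cases}
\]
This is a penalisation function. We have $\nu\ge h\ge-g$ outside $S$ and
$\nu\ge\min\{h,0\}\ge-g$ on $S$, so \eqref{rec} holds. Off $B$, the function $\nu$ is
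differentiable, and it is $C^1$ if $h$ is.

Let $p\in B$. By Lemma~\ref{l:quot}, $h(y)=\mu\rho(y)+o(|y-p|)$. The function $\nu$
differs by at most $\rho^2$ from $h^+$ outside $S$ and from $-h^-$ on $S$. Therefore
$\nu(y)=\mu^+\rho(y)+o(|y-p|)$, that is, $\nabla\nu(p)=\mu^+\nabla\rho(p)$.

Now let $h$ be $C^1$. Then $\mu$ depends continuously on $p$, so $\nabla\nu$ is
continuous along $B$. Near $p$ and off $B$,
\[
\nabla\nu=\kappa\nabla h+O(|\rho|),\qquad
\kappa:=\frac{h^\pm}{\sqrt{(h^\pm)^2+\rho^4}}\in[0,1],
\]
where $\pm$ is the sign of $\rho$. Let $y\to p$, so that $h/\rho\to\mu$. If $\mu>0$, then
$\kappa\to1$. If $\mu<0$, then eventually $\kappa=0$. If $\mu=0$, then $\nabla h\to0$. In
each case $\nabla\nu(y)\to\nabla\nu(p)$.
\end{proof}

We now construct suitable functions $h$ without any convexity assumption.

\begin{theorem}\label{th:single}
Assume \eqref{A} and let $x\in B\cap\PEff(f,S)$.
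\begin{enumerate}
\item Some differentiable penalisation function recovers $x$.
\item If $\dim Df(p)[T_p]\ge m-1$ for every $p\in B$ with $f(p)=f(x)$, then some $C^1$
penalisation function recovers $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $M_0$ with $\varphi_{M_0}(f(\cdot)-f(x))\ge0$ on $S$. Put
\[
M:=2M_0+1,\qquad g:=\varphi_M(f(\cdot)-f(x)),\qquad P:=\{p\in B\mid f(p)=f(x)\}.
\]
If $v\ne0$ and $\varphi_{M_0}(v)\ge0$, then $v^+\ne0$ and hence $\varphi_M(v)>0$. Thus
$g\ge0$ on $S$ and $g>0$ on $B\setminus P$. In both parts we apply Lemma~\ref{l:sign}.

(1) The triples $(p,\lambda,\mu)\in P\times[1,M]^m\times\R_\ge$ that satisfy \eqref{kkt}
form a compact set, since $|\nabla\rho|$ is bounded away from zero on $P$. By
Lemma~\ref{l:kkt}, every $p\in P$ occurs in such a triple. Let $\mu(p)$ be the least
multiplier $\mu$ that occurs with $p$. By compactness, $\mu(\cdot)$ is lower
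semicontinuous and bounded above by some $\bar\mu$. For $y\notin B$ define
\[
w(y):=\min\Big\{\bar\mu,\ \inf_{p'\in P}\Big(\mu(p')+\frac{|y-p'|}{\sqrt{|\rho(y)|}}\Big)\Big\},
\qquad h_0(y):=\max\{\rho(y)w(y),-g(y)\}.
\]
These functions are continuous on $\R^n\setminus B$. A partition of unity gives
$h\in C^\infty(\R^n\setminus B)$ with $h_0\le h\le h_0+\rho^2$. Put $h:=0$ on $B$. Then
$h\ge-g$ everywhere, and it remains to prove differentiability at each $p\in B$.

If $p\notin P$, then near $p$ we have $w=\bar\mu$ and $-g<\rho w$. Hence
$h=\bar\mu\rho+O(\rho^2)$.

If $p\in P$, then lower semicontinuity gives $\liminf_{y\to p}w(y)\ge\mu(p)$, because the
terms with $p'$ outside a given neighbourhood of $p$ tend to infinity uniformly. The
choice $p'=p$ gives
\[
|\rho(y)|\,\big(w(y)-\mu(p)\big)\le\sqrt{|\rho(y)|}\,|y-p| .
\]
Since $\rho(y)=O(|y-p|)$, these two estimates yield
$\rho(y)w(y)=\mu(p)\rho(y)+o(|y-p|)$. Moreover, if $\lambda$ belongs to $\mu(p)$ in
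\eqref{kkt}, then
\[
-g(y)\le-\langle\lambda,f(y)-f(p)\rangle=\mu(p)\rho(y)+o(|y-p|).
\]
Consequently $h(y)=\mu(p)\rho(y)+o(|y-p|)$, as required.

(2) The conditions $h=0$ on $B$ and $h\ge-g$ are preserved by convex combinations. By a
partition of unity, it therefore suffices to construct a $C^1$ function $h$ near each
point $p\in\R^n$. Near $p\notin B$ a large constant works, and near $p\in B\setminus P$
the function $h=0$ works.

Let $p\in P$, and choose $\lambda\in[1,M_0]^m$ and $\mu$ as in Lemma~\ref{l:kkt}. By
\eqref{kkt} and the rank assumption, $Df(p)[T_p]=\lambda^\perp$. Write $v:=f(\cdot)-f(x)$
and let $u$ be the orthogonal projection of $v$ onto $\lambda^\perp$. The derivative of
$(\rho,u)$ at $p$ is surjective. We may thus complete $(\rho,u)$ to local $C^1$
coordinates $(\rho,u,r)$, ranging over a product of open balls centred at $0$.

Express $k:=\langle\lambda,v\rangle$ in these coordinates. By \eqref{kkt},
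$\partial_uk(0,0,0)=0$. After shrinking the balls we therefore have
\[
|k(\rho,u,r)-k(\rho,0,r)|\le\tfrac12|u|\le\tfrac12\|v\|_1 .
\]
At the feasible point with coordinates $(0,0,r)$, the vector $v$ is a multiple of
$\lambda$. This point does not dominate $x$, so $k(0,0,r)\ge0$. Define
\[
h(\rho,u,r):=2k(0,0,r)-2k(\rho,0,r).
\]
This function is $C^1$ and vanishes on $B$. Since $2\lambda_i\pm1\in[1,M]$ for all $i$,
\[
-h\le2k(\rho,0,r)\le2\langle\lambda,v\rangle+\|v\|_1\le\varphi_M(v)=g.\qedhere
\]
\end{proof}

For the whole solution set, this has the following consequences.

\begin{corollary}\label{cor:upper}
Assume \eqref{A}.
\begin{enumerate}
\item Under \eqref{BC}, the family of all differentiable penalisation functions is exact.
\item If $m=1$, then one $C^1$ penalisation function recovers all of $B\cap\PEff(f,S)$.
\item If $m\ge2$ and $f,\rho$ are $C^\infty$, then $\dim_Hf[\Lost(f,S)]\le m-2$.
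\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) follows from Theorem~\ref{th:single}\,(1). For $m=1$, the rank condition is void
and all solutions have the same value, which gives (2). In (3), each value in question is
attained at a point where $f|_B$ has rank at most $m-2$. If $n-1>m-2$, apply
Lemma~\ref{l:sard} in charts of $B$ and let $k\to\infty$. Otherwise
$\dim_Hf[B]\le n-1\le m-2$.
\end{proof}

\begin{remark}
The functions in Theorem~\ref{th:single} depend on the value $f(x)$ and are not meant for
computation. They serve to locate the exact degree of smoothness at which recovery
becomes impossible.
\end{remark}

\subsection{An obstruction and a polynomial problem}

Inequality \eqref{rec} bounds the quotient $\nu/\rho$ from above inside $S$ and from
below outside $S$. With two or more objectives, these bounds can conflict.

\begin{lemma}\label{l:obst}
Assume \eqref{A} with $m\ge2$, and let $x\in B$. Call $y\notin B$ a \textbf{competitor of
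$x$ with rate $Q>0$} if
\[
f(y)-f(x)=-Q\rho(y)\,e_2 .
\]
\begin{enumerate}
\item If $\nu$ recovers $x$ with constant $M$, then every such $y$ satisfies
\[
\frac{\nu(y)}{\rho(y)}\le MQ\quad\text{if }\rho(y)<0,\qquad
\frac{\nu(y)}{\rho(y)}\ge\frac QM\quad\text{if }\rho(y)>0 .
\]
\item Suppose that $x$ is a limit of competitors in $\inter S$ whose rates tend to zero,
and also a limit of competitors outside $S$ whose rates are bounded away from zero. Then
no $C^1$ penalisation function recovers $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Inequality \eqref{rec} reads $-MQ\rho(y)+\nu(y)\ge0$ if $\rho(y)<0$, and
$-Q\rho(y)+M\nu(y)\ge0$ if $\rho(y)>0$. This proves (1). For a $C^1$ function $\nu$, the
quotient $\nu/\rho$ has a limit at $x$ by Lemma~\ref{l:quot}. If $\nu$ recovered $x$ in
the situation of (2), this limit would be both nonpositive and positive.
\end{proof}

This already shows that the bound in Corollary~\ref{cor:upper}\,(3) is optimal for every
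number of objectives.

\begin{theorem}\label{th:poly}
Let $m\ge2$ and let $S$ be the closed unit ball of $\R^{m+1}$. There is a polynomial map
$f:\R^{m+1}\to\R^m$, of degree three for $m=2$ and four otherwise, such that
$\PEff(f,S)\subseteq B$, the set $\Lost(f,S)\setminus\PEff(f,\R^{m+1})$ is nonempty, and
its image under $f$ has Hausdorff dimension $m-2$. In particular, no family of $C^1$
penalisation functions is exact.
\end{theorem}

\begin{proof}
Write $y=(a,b,c,z)\in\R^3\times\R^{m-2}$, where $z$ is absent if $m=2$. Put
$\rho(y):=|y|^2-1$ and
\[
u(y):=a(a^2+b^2)-(1-|z|^2)\rho(y),\qquad
f(y):=\Big(u(y),\ -u(y)-a^3-\sum_iz_i,\ z\Big).
\]

\emph{Interior points are dominated.} Let $y=(a,b,c,z)\in\inter S$ and
$r:=\sqrt{1-|z|^2}\in(0,1]$. Consider the convex set
$\Sigma:=\{(a',b',c',z)\in S\mid a'>a\}$. At a point of $\Sigma$, with
$d:=a'^2+b'^2\le r^2$, we have
\[
u\le rd+r^2(r^2-d)\le r^3=u(r,0,0,z).
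\]
The same estimate holds at $y$, and $(r,0,0,z)\in\Sigma$. On the other hand, increasing
$|c|$ slightly and then increasing $a$ by a sufficiently small amount gives a point of
$\Sigma$ where $u<u(y)$. Hence $u(y')=u(y)$ for some $y'\in\Sigma$. Then
$f(y)-f(y')=(a'^3-a^3)e_2$, so $y'$ dominates $y$.

\emph{A family of solutions.} Fix $\zeta\in\R^{m-2}$ with $|\zeta|<1$, and put
$r:=\sqrt{1-|\zeta|^2}$ and $x:=(0,0,r,\zeta)\in B$. For $y\in S$ and $v:=f(y)-f(x)$,
\[
\sum_iv_i=-a^3,\qquad v_1+\sum_iv_i=ab^2-(1-|z|^2)\rho(y).
\]
The first expression is nonnegative if $a\le0$, and the second if $a\ge0$. Thus
$\varphi_2(v)\ge0$, and $x\in\PEff(f,S)$.

\emph{These solutions are lost.} For small $(a,b)$ with $a\ne0$, choose $c>0$ such that
$y=(a,b,c,\zeta)$ satisfies $\rho(y)=a(a^2+b^2)/r^2$. Then $u(y)=0$ and
$f(y)-f(x)=-a^3e_2$. So $y$ is a competitor of $x$ with rate
\[
Q=\frac{r^2a^2}{a^2+b^2},
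\]
and $y\to x$ as $(a,b)\to0$. Let $t\downarrow0$. The choice $(a,b)=(-t^2,t)$ gives
interior competitors with $Q\to0$, and $(a,b)=(t,0)$ gives exterior competitors with
$Q=r^2$. By Lemma~\ref{l:obst}, $x\in\Lost(f,S)$. The exterior competitors dominate $x$,
so $x\notin\PEff(f,\R^{m+1})$.

The values $f(x)=(0,-\sum_i\zeta_i,\zeta)$ form a set of dimension $m-2$.
Corollary~\ref{cor:upper}\,(3) gives the matching upper bound.
\end{proof}

\subsection{Loss of almost all solutions}

We now arrange the obstruction on a Cantor set of positive measure. By
Theorem~\ref{th:single}\,(1), no single solution can defeat all differentiable functions.
We therefore also make different solutions impose incompatible conditions on $\nu$.

Fix $\eps\in(0,1/2)$ and start from $[-1+\eps,1-\eps]$, the interval of step $0$. At step
$j\ge1$, remove an open interval of length $\eps4^{-j}$, a \emph{gap of level $j$}, from
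the middle of each remaining interval. This leaves $2^j$ closed \emph{intervals of step
$j$}, of equal length at most $2^{1-j}$. The resulting Cantor set $K$ has Lebesgue
measure $2-5\eps/2$. Let $K^*$ be $K$ without the countably many endpoints of these
intervals.

For $s\in K$, let $c_j(s)$ be the midpoint of the interval of step $j-1$ that contains
$s$. Then $c_j(s)\to s$. For $s\in K^*$, each of the cases $c_j(s)<s$ and $c_j(s)>s$
occurs infinitely often. Two points of $K$ \emph{split at level $j$} if they lie in the
same interval of step $j-1$ but in different intervals of step $j$. Finally, put
\[
J:=\{j\in\N\mid(2k)!\le j<(2k+1)!\text{ for some }k\ge1\}.
\]
Both $J$ and $\N\setminus J$ have lower density zero. Sets that split at only one of
these two kinds of level are therefore small.

\begin{lemma}\label{l:thin}
Let $Z\subseteq K$, $j_0\in\N$ and $J'\in\{J,\N\setminus J\}$. If no two points of $Z$
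split at a level $j>j_0$ with $j\in J'$, then $\dim_HZ=0$.
\end{lemma}

\begin{proof}
Let $d(j)$ be the number of elements of $\{1,\dots,j\}\setminus J'$. Then $Z$ meets at
most $2^{j_0+d(j)}$ intervals of step $j$. Since $\liminf d(j)/j=0$, we have
$\liminf_j2^{j_0+d(j)}2^{(1-j)\gamma}=0$ for every $\gamma>0$.
\end{proof}

The next lemma provides the two functions from which the objective is built.

\begin{lemma}\label{l:ab}
There are strictly increasing $\alpha,\beta\in C^\infty(\R)$, with $\beta'\le\alpha'$ on
$\R$ and $\alpha'=4/\eps$ on $[1-\eps/2,\infty)$, such that
\[
Q(s,\hat s):=\frac{\beta(\hat s)-\beta(s)}{\alpha(\hat s)-\alpha(s)}\qquad(s\ne\hat s)
\]
has the following properties.
\begin{enumerate}
\item If $s,\hat s\in K$ split at level $j$, then
$|\alpha(\hat s)-\alpha(s)|\le3\cdot4^{-j^2}$. Moreover, $Q(s,\hat s)\ge1/3$ if $j\in J$,
and $Q(s,\hat s)\le3\cdot4^{-j}$ if $j\notin J$.
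\item For $s\in K$, we have $Q(s,c_j(s))\le2\cdot4^{-j}$ if $c_j(s)<s$, and
$Q(s,c_j(s))\ge1/2$ if $c_j(s)>s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_j:=4^{-j^2}$ and $\eta_j:=4^{-j}$. Let $\theta_j:=1$ for $j\in J$ and
$\theta_j:=\eta_j$ otherwise. Fix $b\in C^\infty(\R)$ with integral $1$ that is positive
on $(0,1)$ and zero elsewhere. For an interval $I=(c,c+\ell)$, put
$b_I(s):=\ell^{-1}b((s-c)/\ell)$. Denote the left and right halves of a gap $G$ by $G^-$
and $G^+$. Choose a $C^\infty$ function $\omega\ge0$ that vanishes exactly on
$[-1+\eps,1-\eps]$ and equals $4/\eps$ on $[1-\eps/2,\infty)$. Let $\alpha,\beta$ be
primitives of
\[
\alpha':=\omega+\sum_{j\ge1}a_j\sum_G(\theta_jb_{G^-}+b_{G^+}),\qquad
\beta':=\omega+\sum_{j\ge1}a_j\sum_G(\theta_jb_{G^-}+\eta_jb_{G^+}),
\]
where the inner sums run over the gaps of level $j$. The $k$-th derivative of the $j$-th
term is bounded by $a_j(2\cdot4^j/\eps)^{k+1}\sup|b^{(k)}|$, which is summable in $j$.
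Hence $\alpha,\beta\in C^\infty$. We have $0\le\beta'\le\alpha'$, and $\beta'>0$ on a
dense set, so both functions are strictly increasing.

An interval of step $j$ contains $2^{k-1}$ gaps of level $j+k$, and
$a_{j+k}\le4^{-k}\eta_j^2a_j$ for $k\ge1$. On such an interval, each of $\alpha$ and
$\beta$ therefore increases by at most
\[
\sum_{k\ge1}2^{k-1}\cdot2a_{j+k}\le\eta_j^2a_j .
\]
Below, $\Delta\alpha$ and $\Delta\beta$ denote the positive increments between the two
points considered.

(1) The segment between the points consists of one gap of level $j$ and parts of two
intervals of step $j$. Thus $a_j\le\Delta\alpha\le(2+2\eta_j^2)a_j\le3a_j$. For $j\in J$
we have $\Delta\beta\ge a_j$. For $j\notin J$ we have
$\Delta\beta\le(2\eta_j+2\eta_j^2)a_j\le3\eta_ja_j$.

(2) If $c_j(s)<s$, the segment consists of the right half of a gap of level $j$ and part
of an interval of step $j$. Thus $\Delta\alpha\ge a_j$ and
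$\Delta\beta\le(\eta_j+\eta_j^2)a_j$. If $c_j(s)>s$, the left half takes the place of the
right half. Then $\Delta\beta\ge\theta_ja_j$ and
$\Delta\alpha\le(\theta_j+\eta_j^2)a_j\le2\theta_ja_j$.
\end{proof}

We can now prove our main result. Let $\sigma$ denote the normalised surface measure on
the unit sphere.

\begin{theorem}\label{th:main}
Let $n\ge2$, $\delta\in(0,1)$, and let $S$ be the closed unit ball of $\R^n$. There are
$f\in C^\infty(\R^n,\R^2)$ and a Borel set $L\subseteq\PEff(f,S)$ with the following
properties.
\begin{enumerate}
\item $\PEff(f,S)\subseteq B$, $S\cap\PEff(f,\R^n)=\emptyset$ and $\sigma(L)>1-\delta$.
If $n\ge3$, then $\sigma(\PEff(f,S)\setminus L)=0$.
\item No $C^1$ penalisation function recovers any point of $L$.
\item For every penalisation function $\nu$, the points of $L\cap\Rec(\nu)$ at which
$\nu$ is Gâteaux differentiable form a $\sigma$-null set.
\end{enumerate}
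In particular, neither the family of all $C^1$ penalisation functions nor any countable
family of differentiable ones is exact. Every exact penalisation function is
nondifferentiable at almost every point of $L$.
\end{theorem}

\begin{proof}
Let $\rho(y):=|y|^2-1$. The distribution of the first coordinate under $\sigma$ is
absolutely continuous. We may therefore fix $\eps$ so small that
\[
L:=\{x\in B\mid x_1\in K^*\}
\]
satisfies $\sigma(L)>1-\delta$. Take $\alpha,\beta$ from Lemma~\ref{l:ab} and a
$C^\infty$ function $\chi\ge0$ on $\R$ with zero set $K$. Put
$q(y):=\chi(y_1)\sum_{i\ge3}y_i^2$, so that $q=0$ if $n=2$, and define
\[
f_1(y):=\alpha(y_1)-\rho(y),\qquad f_2(y):=-f_1(y)-\beta(y_1)+q(y).
\]
For $s\in[-1,1]$, write $p(s):=(s,\sqrt{1-s^2},0,\dots,0)$.

(1) We claim that $\PEff(f,S)=E:=\{x\in B\mid q(x)=0\}$. For $x\in E$, $y\in S$ and
$v:=f(y)-f(x)$, we have
\begin{align*}
v_1+v_2&=\beta(x_1)-\beta(y_1)+q(y),\\
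2v_1+v_2&=(\alpha-\beta)(y_1)-(\alpha-\beta)(x_1)-\rho(y)+q(y).
\end{align*}
The first line is nonnegative if $y_1\le x_1$, and the second if $y_1\ge x_1$. Hence
$\varphi_2(v)\ge0$ and $x\in\PEff(f,S)$.

Conversely, let $y\in S\setminus E$. Since
\[
\alpha(1)-\alpha(y_1)\ge\min\{2,\ 4(1-y_1)/\eps\}\ge1-y_1^2\ge-\rho(y)\ge0,
\]
there is $s\in[y_1,1]$ with $\alpha(s)=f_1(y)$. Then
\[
f(y)-f(p(s))=\big(\beta(s)-\beta(y_1)+q(y)\big)e_2 .
\]
The coefficient is positive, because either $q(y)>0$, or $\rho(y)<0$ and $s>y_1$. So
$p(s)$ dominates $y$, and the claim follows.

For $x\in E$ we have $\alpha(2)-\alpha(x_1)\ge4/\eps>3$. Hence there is a point
$y=(2,y_2,0,\dots,0)$ with $\rho(y)=\alpha(2)-\alpha(x_1)$. It satisfies
$f(x)-f(y)=(\beta(2)-\beta(x_1))e_2$, so it dominates $x$. As
$S\cap\PEff(f,\R^n)\subseteq E$, this intersection is empty. Finally, $E\setminus L$ is
contained in the union of a great circle and $\{x\in B\mid x_1\in K\setminus K^*\}$. Both
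are null sets if $n\ge3$.

For the remaining parts we need competitors. Let $x=(s,x')\in E$ with $|s|\le1-\eps$, so
that $|x'|^2\ge\eps$. For $|t|<\eps$ define
\[
y_x(t):=\Big(s,\ \sqrt{1-t/|x'|^2}\;x'\Big).
\]
This smoothly parametrises a straight segment through $x=y_x(0)$, on which
$\rho(y_x(t))=-t$ and $q=0$. Let $\hat x\in E$ have first coordinate $\hat s\ne s$, and
suppose that $t:=\alpha(\hat s)-\alpha(s)$ satisfies $|t|<\eps$. Then
$f(y_x(t))-f(\hat x)=(\beta(\hat s)-\beta(s))e_2$. In other words,
\begin{equation}\label{comp}
y_x\big(\alpha(\hat s)-\alpha(s)\big)\text{ is a competitor of $\hat x$ with rate }
Q(s,\hat s).
\end{equation}
It lies in $\inter S$ if $s<\hat s$, and outside $S$ if $s>\hat s$.

(2) All points of $L$ with the same first coordinate $s\in K^*$ have the same value, so
it suffices to consider $p(s)$. Write $c_j:=c_j(s)$. By \eqref{comp}, for large $j$ the
points $y_{p(c_j)}(\alpha(s)-\alpha(c_j))$ are competitors of $p(s)$ with rates
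$Q(s,c_j)$, and they converge to $p(s)$. By Lemma~\ref{l:ab}\,(2), the infinitely many
interior ones have rates tending to zero, and the infinitely many exterior ones have
rates at least $1/2$. Lemma~\ref{l:obst}\,(2) gives the assertion.

(3) Let $Z\subseteq K^*$ be the set of first coordinates of the points in question. It
suffices to prove $\dim_HZ=0$. For each $s\in Z$, choose one such point $x^s$ and put
\[
W_s(t):=\frac{\nu(y_{x^s}(t))}{\rho(y_{x^s}(t))}=-\frac{\nu(y_{x^s}(t))}{t}
\qquad(0<|t|<\eps).
\]
Since $\nu(x^s)=0$ and $\nu$ is Gâteaux differentiable at $x^s$, the function $W_s$ has a
finite limit at $0$.

For integers $M\ge1$ and $N>1/\eps$, consider those $s\in Z$ for which $x^s$ is recovered
with constant $M$. Among them, let
\begin{align*}
Z^+_{M,N}&\text{ consist of those with }W_s(t)\ge1/N\text{ for }0<|t|<1/N,\\
Z^0_{M,N}&\text{ consist of those with }W_s(t)\le1/(4M)\text{ for }0<|t|<1/N.
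\end{align*}
A point $s\in Z$ lies in a set of the first kind if the limit of $W_s$ is positive, and
in a set of the second kind otherwise. So these countably many sets cover $Z$.

Suppose that $s<\hat s$ belong to one of these sets and split at a level $j$ with
$3\cdot4^{-j^2}<1/N$. Then $t:=\alpha(\hat s)-\alpha(s)\in(0,1/N)$. We apply \eqref{comp}
and Lemma~\ref{l:obst}\,(1) twice, exchanging the roles of $x^s$ and $x^{\hat s}$, and
obtain
\begin{equation}\label{two}
W_s(t)\le MQ(s,\hat s),\qquad W_{\hat s}(-t)\ge Q(s,\hat s)/M .
\end{equation}
In $Z^+_{M,N}$, the first inequality gives $Q(s,\hat s)\ge1/(MN)$. By
Lemma~\ref{l:ab}\,(1), this excludes all large $j\notin J$. In $Z^0_{M,N}$, the second
inequality gives $Q(s,\hat s)\le1/4$, which excludes $j\in J$. By Lemma~\ref{l:thin},
each of these sets has dimension zero. Hence so does $Z$.

The final assertions follow from (1)--(3), because an exact family has to recover every
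point of $L$.
\end{proof}

\begin{remark}
In Theorems~\ref{th:poly} and~\ref{th:main}, the solutions shown to be lost all satisfy
Lemma~\ref{l:crit} with $M=2$. The failure is thus not caused by large trade-offs in the
constrained problem. Moreover, both problems admit a single exact locally Lipschitz
function by Proposition~\ref{p:classic}, and an exact family of differentiable functions
by Corollary~\ref{cor:upper}. In Theorem~\ref{th:main}, every such family is uncountable.
\end{remark}

The same construction shows that the convexity of $f$ in
Proposition~\ref{p:classic}\,(2) cannot be replaced by closeness to a convex map.

\begin{corollary}\label{cor:linear}
There are a convex function $\rho\in C^\infty(\R^2)$ as in \eqref{A}, a linear map
$\Lambda:\R^2\to\R^2$ and a map $\Gamma\in C^\infty(\R^2,\R^2)$ with the following
property. For $f=\Lambda$, the function $\rho$ is exact. For $f=\Lambda+\tau\Gamma$ with
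any $\tau>0$, condition \eqref{BC} holds, but neither the family of all $C^1$
penalisation functions nor any countable family of differentiable ones is exact.
\end{corollary}

\begin{proof}
Let $\psi\ge0$ be a convex $C^\infty$ function on $\R$ with zero set $[-1,1]$ and
superlinear growth. Put $\rho(y):=\psi(y_1)+\psi(y_2)-y_2$. Then $S$ is a compact subset
of $\{y_2\ge0\}$, and $\rho(y)=-y_2$ on $[-1,1]^2$. Since $\rho$ is convex and takes
negative values, $\nabla\rho\ne0$ on $B$. Define
\[
\Lambda(y):=(y_2,-y_2),\qquad\Gamma(y):=\big(\alpha(y_1),\,-\alpha(y_1)-\beta(y_1)\big).
\]
The case $f=\Lambda$ is covered by Proposition~\ref{p:classic}\,(2).

Let $\tau>0$. Increasing $y_1$ while keeping $f_1$ fixed decreases $f_2$. Hence
$\PEff(f,\R^2)=\emptyset$ and $\PEff(f,S)\subseteq B$. For $x=(s,0)$ with $|s|\le1$,
$y\in S$ and $v:=f(y)-f(x)$, we have
\[
v_1+v_2=\tau\big(\beta(s)-\beta(y_1)\big),\qquad
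2v_1+v_2=y_2+\tau\big((\alpha-\beta)(y_1)-(\alpha-\beta)(s)\big).
\]
One of these is nonnegative, so $x\in\PEff(f,S)$.

Now put $p(s):=(s,0)$ and $y_{p(s)}(t):=(s,t)$. Then \eqref{comp} holds for these points
with $\tau\alpha$ in place of $\alpha$ and with the same rates $Q$. The proofs of
Theorem~\ref{th:main}\,(2) and~(3) therefore apply. They show that a $C^1$ penalisation
function recovers no $p(s)$ with $s\in K^*$, and that a differentiable one does so only
for $s$ in a set of dimension zero. Since $K^*$ has positive Lebesgue measure, the
assertion follows.
\end{proof}

\section{Conclusions}\label{s:concl}

For problems satisfying \eqref{A} and the necessary condition \eqref{BC}, the inclusion
of \cite[Theorem~4.20\,(2)]{GKST} behaves differently at three levels of regularity. With
a locally Lipschitz penalisation function, one penalised problem turns it into an
equality. With differentiable functions, equality can always be reached, but it may take
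uncountably many penalised problems. With $C^1$ functions, no number of penalised
problems suffices in general, even for two cubic objectives on a ball. For $C^\infty$
data, the solutions that escape all $C^1$ functions can make up almost the whole solution
set, while the largest possible dimension of their values is $m-2$.

These are worst-case statements. By Theorem~\ref{th:single}\,(2), a solution can escape
all $C^1$ functions only if its value is attained at a point where $f|_B$ has rank less
than $m-1$. We have not determined whether a single smooth exact penalisation function
exists for generic problems satisfying \eqref{BC}. It also remains open which generalised
convexity properties of $f$ guarantee one.

\end{document}
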